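# A short convergence proof for the successive centralized circumcentered-reflection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behling, Bello-Cruz, Iusem, Liu and Santos proved that the successive centralized circumcentered-reflection method solves the convex feasibility problem, and that its most violated constraint versions converge R-linearly under an error bound. We give a short self-contained proof, which yields Q-linear convergence with the same hypotheses and the same constant. Those authors also state that the rate is superlinear for smooth sets whose intersection has interior points. Three halfspaces show that this statement is false. We prove it under the added hypothesis that at most two sets are selected infinitely often.

## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$ with a common point, the convex feasibility problem (CFP) is to

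$$\text{find } x^*\in C:=\bigcap_{i=1}^m C_i .$$

Projection methods approach it through the orthogonal projections $P_X$ onto the individual sets $X$ and the reflections $R_X:=2P_X-\mathrm{Id}$. Circumcenter methods also use $\operatorname{circ}(x,x',x'')$, the point of the affine hull of $x,x',x''$ at equal distance from all three.

For two sets $A,B$, the centralized circumcentered-reflection method (cCRM) of Behling, Bello-Cruz, Iusem and Santos [2] iterates the operator

$$T_{A,B}(z):=\operatorname{circ}(c,R_Ac,R_Bc),\quad\text{where}\quad a:=P_Bz,\quad y:=P_Aa,\quad c:=\tfrac12(y+P_By). \tag{1.1}$$

Its successive version (s-cCRM), due to Behling, Bello-Cruz, Iusem, Liu and Santos [1], selects two indices $\ell(k),r(k)$ at each step and sets

$$z^{k+1}:=T_{C_{r(k)},C_{\ell(k)}}(z^k). \tag{1.2}$$

We write $a^k,y^k,c^k$ for the points in (1.1) at step $k$.

**Definition 1.1 (Control sequences).** As in [1], iteration (1.2) is called

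1. *Algorithm 1* (almost cyclic control) if, for some $Q$, any $Q$ consecutive terms of $\{\ell(k)\}_{k\ge1}$ include all the indices;
2. *Algorithm 2* (most violated constraint, by distance) if $\ell(k)$ maximizes $\operatorname{dist}(z^k,C_i)$ and $r(k)$ maximizes $\operatorname{dist}(a^k,C_i)$ over $i$;
3. *Algorithm 3* (most violated constraint, by function value) if $\ell(k)$ maximizes $f_i(z^k)$ and $r(k)$ maximizes $f_i(a^k)$, where $f_i:\mathbb R^n\to\mathbb R$ is convex and $C_i=\{x\mid f_i(x)\le0\}$.

Ties are broken arbitrarily. We always treat Algorithm 2 as Algorithm 3 with $f_i=\operatorname{dist}(\cdot,C_i)$.

The main result of [1] is that the three algorithms converge to a point of $C$ [1, Thms. 3.11, 3.13, 3.14], and that Algorithms 2 and 3 do so R-linearly, with an explicit constant, under an error bound [1, Thms. 4.10, 4.17]. We prove this at full strength and improve R-linear to Q-linear.

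Superlinear convergence of Algorithms 2 and 3 is asserted in [1, Thms. 4.21, 4.23] when $\operatorname{int}C\neq\emptyset$ and the boundaries are smooth. **We do not prove those two theorems as stated, because they fail for $m=3$.** We give a counterexample and prove a corrected version, which includes the whole case $m=2$.

The analysis in [1] rests on a chain of lemmas from [2]. These identify the circumcenter, by a case analysis, with a projection onto two halfspaces, and then derive

$$\|T_{A,B}(z)-s\|^2\le\|z-s\|^2-\tfrac18\|z-T_{A,B}(z)\|^2\qquad(s\in A\cap B). \tag{1.3}$$

Each control then receives its own convergence proof. Guigues, Behling and Henarejos [3] follow this route for a relaxed method. They also obtain a linear rate for almost cyclic control, and a superlinear result under additional conditions, which we have not compared with ours.

For two sets, Barros [4] gives a shorter analysis and a Q-linear rate. He imports the halfspace characterization and, for the superlinear rate, a tangency estimate for manifolds and the error bound implied by an interior point. Bello-Cruz [5] proves a quadratic rate for two sets with $\mathcal C^2$ boundaries.

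Our proof uses neither (1.3) nor these imported results. A $2\times2$ linear system shows that $T_{A,B}(z)$ is at least as close as $P_AP_Bz$ to every point of $A\cap B$. One argument then gives convergence for all controls. The rates come from the fact that the iterates approach their limit along normal directions.

The ingredients have earlier sources. The geometric facts in Lemma 3.1 are those of [2, Lems. 2.2–2.5], and the computation showing that the angle at $c$ is obtuse comes from there. The trapping argument in Theorem 3.2 is classical for arbitrary products of projections and paracontractions; see [6, 7]. Estimate (4.3), also used in [1], is the standard one for remotest-set projections [8]. The normality of limiting directions in Lemma 2.2 is due to Bauschke, Krishan Lal and Wang [9], following Rockafellar [10], who used the idea for the rate of the proximal point algorithm.

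Section 2 collects the tools. Section 3 proves convergence and Section 4 proves the rates. Section 5 contains the counterexample.

## 2 Preliminaries

Let $X\subset\mathbb R^n$ be nonempty, closed and convex. The point $P_Xx\in X$ is characterized by

$$\langle x-P_Xx,\;s-P_Xx\rangle\le0\qquad(s\in X). \tag{2.1}$$

Hence all points of the segment $[x,P_Xx]$ have the same projection, and

$$\|P_Xx-s\|^2\le\|x-s\|^2-\|x-P_Xx\|^2\qquad(s\in X). \tag{2.2}$$

The normal cone at $p\in X$ is $N_X(p):=\{w\mid\langle w,s-p\rangle\le0\text{ for all }s\in X\}$. We use two textbook facts. A finite convex function on $\mathbb R^n$ is Lipschitz on bounded sets [11, Thm. 10.4]. For convex sets $A,B$ with a common interior point [11, Cor. 23.8.1],

$$N_{A\cap B}(p)=N_A(p)+N_B(p)\qquad(p\in A\cap B). \tag{2.3}$$

The second fact is needed only for the superlinear rate.

**Definition 2.1 (Fejér monotonicity).** A sequence $\{z^k\}$ is *Fejér monotone* with respect to a set $M$ if $\|z^k-s\|$ is nonincreasing for each $s\in M$.

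**Lemma 2.2 (Normal approach to the limit).** *Let $\{z^k\}$ be Fejér monotone with respect to a closed convex set $M$ and converge to $\bar z\in M$. Assume $\delta_k:=\|z^k-\bar z\|>0$ for all $k$, and put $w^k:=(z^k-\bar z)/\delta_k$. Then every cluster point of $\{w^k\}$ lies in $N_M(\bar z)$, and $\operatorname{dist}(z^k,M)/\delta_k\to1$.*

*Proof.* Let $s\in M$. Expanding $\|\bar z-s\|^2\le\|z^k-s\|^2$ gives $2\langle w^k,s-\bar z\rangle\le\delta_k$, which proves the first claim.

If $w^k\to w$ along a subsequence, then $\|z^k-s\|\ge\langle w,z^k-s\rangle\ge\langle w,z^k-\bar z\rangle$ for all $s\in M$. Thus $1\ge\operatorname{dist}(z^k,M)/\delta_k\ge\langle w,w^k\rangle\to1$ along that subsequence. The second claim follows by compactness of the unit sphere. ∎

## 3 Convergence analysis of s-cCRM

### 3.1 One step for two convex sets

The next lemma contains all that we need to know about circumcenters.

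**Lemma 3.1 (One cCRM step).** *Let $A,B$ be closed convex sets with $A\cap B\ne\emptyset$, let $z\in\mathbb R^n$, and let $a,y,c$ be as in (1.1). Then $t:=T_{A,B}(z)$ exists and*

$$\|t-s\|\le\|c-s\|\le\|y-s\|\qquad(s\in A\cap B). \tag{3.1}$$

*If $y\in B$, then $t=y\in A\cap B$. Otherwise, for both $X=A$ and $X=B$,*

$$c\notin X\quad\text{and}\quad\langle c-P_Xc,\;t-P_Xc\rangle=0. \tag{3.2}$$

*Proof.* If $y\in B$, then $c=R_Ac=R_Bc=y$, and there is nothing to prove. Assume $y\notin B$, so that $c\ne y$.

By (2.2) and the triangle inequality, $\|c-s\|\le\|y-s\|$ for all $s\in B$, and in particular for $s=a$. Since $y$ is the unique point of $A$ nearest to $a$, it follows that $c\notin A$. Also $P_Bc=P_By$. Hence the vectors

$$u:=c-P_Bc=y-c,\qquad v:=c-P_Ac$$

are nonzero. As $y\in A$, (2.1) gives $\langle v,u+v\rangle\le0$, so $g:=\langle u,v\rangle<0$. For $s\in A\cap B$, (2.1) also gives

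$$\langle u,c-s\rangle\ge\|u\|^2,\qquad\langle v,c-s\rangle\ge\|v\|^2. \tag{3.3}$$

So $u$ is not a negative multiple of $v$. Together with $g<0$, this shows that $D:=\|u\|^2\|v\|^2-g^2>0$.

A point $t=c-\lambda u-\mu v$ is equidistant from $c$, $R_Bc=c-2u$ and $R_Ac=c-2v$ exactly when

$$\langle u,c-t\rangle=\|u\|^2,\qquad\langle v,c-t\rangle=\|v\|^2. \tag{3.4}$$

These are the equations in (3.2), and their unique solution is

$$\lambda=\frac{\|v\|^2(\|u\|^2-g)}{D}>0,\qquad\mu=\frac{\|u\|^2(\|v\|^2-g)}{D}>0.$$

By (3.3) and (3.4), $\langle u,s-t\rangle\le0$ and $\langle v,s-t\rangle\le0$. Therefore $\langle c-t,s-t\rangle\le0$, which implies $\|t-s\|\le\|c-s\|$. ∎

### 3.2 The multiset case

We now handle all controls at once.

**Theorem 3.2 (Convergence of s-cCRM).** *For any $z^0$ and any control sequences, (1.2) converges to a point $\bar z$ that lies in $C_{\ell(k)}\cap C_{r(k)}$ for all large $k$. For Algorithms 1, 2 and 3, $\bar z\in C$.*

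*Proof.* By (3.1) and two applications of (2.2),

$$\|z^{k+1}-s\|^2\le\|y^k-s\|^2\le\|z^k-s\|^2-\|z^k-a^k\|^2-\|a^k-y^k\|^2 \tag{3.5}$$

for all $s\in C_{\ell(k)}\cap C_{r(k)}$. Taking $s\in C$ shows that $\{z^k\}$ is Fejér monotone with respect to $C$, hence bounded, and that $a^k-z^k\to0$ and $y^k-z^k\to0$.

Let $\bar z$ be a cluster point and put $I:=\{i\mid\bar z\in C_i\}$. Choose $\eta>0$ with $\operatorname{dist}(\bar z,C_i)\ge2\eta$ for all $i\notin I$. Choose $K$ such that $\|z^K-\bar z\|<\eta$, and such that $\|a^k-z^k\|<\eta$ and $\|y^k-z^k\|<\eta$ for all $k\ge K$.

Suppose that $k\ge K$ and $\|z^k-\bar z\|<\eta$. Then $a^k\in C_{\ell(k)}$ and $y^k\in C_{r(k)}$ are at distance less than $2\eta$ from $\bar z$, so $\ell(k),r(k)\in I$. We may therefore take $s=\bar z$ in (3.5), and get $\|z^{k+1}-\bar z\|\le\|z^k-\bar z\|$. By induction, both conclusions hold for all $k\ge K$. Since $\bar z$ is a cluster point, $z^k\to\bar z$.

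Algorithm 1 selects every index after step $K$, so $\bar z\in C$. For Algorithms 2 and 3, $f_i(z^k)\le f_{\ell(k)}(z^k)\le\max_{j\in I}f_j(z^k)$ for all $i$ and all $k\ge K$. In the limit, $f_i(\bar z)\le0$. ∎

## 4 Linear and superlinear convergence rate

In this section $\{z^k\}$ is generated by Algorithm 2 or 3, and $\bar z\in C$ is its limit. A sequence that enters $C$ is constant from then on. As in [1], we set this case aside and assume that $z^k\notin C$ for all $k$.

Put $\delta_k:=\|z^k-\bar z\|$. The convergence is *R-linear* if $\limsup\delta_k^{1/k}<1$, *Q-linear* if $\limsup\delta_{k+1}/\delta_k<1$, and *superlinear* if $\delta_{k+1}/\delta_k\to0$.

### 4.1 Error bounds

**Definition 4.1 (Error bound).** The *error bound* holds at $\bar z$ with constant $\omega\in(0,1)$ if

$$\omega\operatorname{dist}(x,C)\le\max_i f_i(x)\qquad\text{for all }x\notin C\text{ near }\bar z. \tag{4.1}$$

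This is condition EB2 of [1]. For Algorithm 2 it is their condition EB1.

As in [1], let $\epsilon>0$ be any constant such that

$$f_i(x)\le\epsilon\operatorname{dist}(x,C_i)\qquad\text{for all }i\text{ and all }x\text{ near }\bar z. \tag{4.2}$$

For Algorithm 2 we take $\epsilon=1$. In general, a common Lipschitz constant of the $f_i$ on a ball centered at $\bar z$ will do, because $P_{C_i}$ maps that ball into itself and $f_i(P_{C_i}x)\le0$.

### 4.2 Linear convergence of Algorithms 2 and 3

**Theorem 4.2 (Linear convergence of s-cCRM).** *Assume (4.1), and put $q:=1-(\omega/\epsilon)^2$, so that $q=1-\omega^2$ for Algorithm 2. Then $\operatorname{dist}(z^{k+1},C)\le q\operatorname{dist}(z^k,C)$ for all large $k$, and*

$$\limsup_{k\to\infty}\delta_k^{1/k}\le\limsup_{k\to\infty}\frac{\delta_{k+1}}{\delta_k}\le q<1.$$

*Proof.* Write $d:=\operatorname{dist}(\cdot,C)$. Let $x$ be near $\bar z$ and let $i$ maximize $f_i(x)$. By (4.1) and (4.2), $\operatorname{dist}(x,C_i)\ge(\omega/\epsilon)\,d(x)$. Thus (2.2), with $s=P_Cx$, gives

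$$d(P_{C_i}x)^2\le d(x)^2-\operatorname{dist}(x,C_i)^2\le q\,d(x)^2. \tag{4.3}$$

For large $k$ this applies to $x=z^k$, which shows that $q\ge0$, and to $x=a^k$. Using (3.1) with $s=P_Cy^k$, we obtain

$$d(z^{k+1})\le d(y^k)\le\sqrt q\;d(a^k)\le q\,d(z^k).$$

By Lemma 2.2, $d(z^k)/\delta_k\to1$, so $\limsup\delta_{k+1}/\delta_k\le q$. The inequality between the root and ratio limits holds for every positive sequence. ∎

The number $q$ is the constant $\beta^2$ of [1, Thms. 4.10, 4.17].

### 4.3 Superlinear convergence

Call a closed convex set $X$ *smooth* at $\bar z\in X$ if $N_X(\bar z)$ contains at most one unit vector. This follows from the hypotheses in [1], namely that $X$ has interior points and that its boundary is a differentiable hypersurface near $\bar z$. Indeed, if $\nu$ is a unit normal, then $\bar z$ maximizes $\langle\nu,\cdot\rangle$ on the boundary, so $\nu$ is orthogonal to the tangent hyperplane. An interior point prevents $-\nu$ from being normal as well.

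**Theorem 4.3 (Superlinear convergence of s-cCRM).** *Assume that $\operatorname{int}C\ne\emptyset$ and that every $C_i$ is smooth at $\bar z$. If at most two indices are selected infinitely often, then $\delta_{k+1}/\delta_k\to0$. This is the case whenever $\bar z$ lies on the boundary of at most two of the sets, and in particular when $m=2$.*

*Proof.* We have $a^k\notin C$, since otherwise $z^{k+1}=a^k\in C$. The selection rule therefore gives $z^k\notin C_{\ell(k)}$ and $a^k\in C_{\ell(k)}\setminus C_{r(k)}$, so $\ell(k)\ne r(k)$. As $z^k,a^k\to\bar z$, a set with $\bar z$ in its interior is selected only finitely often. This proves the last sentence of the theorem.

After discarding finitely many steps, every step uses the same two sets $A,B$, in some order. By (3.5), the sequence is Fejér monotone with respect to $A\cap B$. It never enters $A\cap B$, since it would then be constant. So (3.2) holds at every step.

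Suppose that $\delta_k/\delta_{k+1}$ is bounded along a subsequence. For $X\in\{A,B\}$, put

$$p_X^k:=P_Xc^k,\qquad\nu_X^k:=\frac{c^k-p_X^k}{\|c^k-p_X^k\|}.$$

By (2.2) and (3.1), $\|p_X^k-\bar z\|\le\delta_k$. Refine the subsequence so that $\nu_X^k\to\nu_X$ for both sets and $(z^{k+1}-\bar z)/\delta_{k+1}\to w$. Passing to the limit in (2.1) gives $\nu_X\in N_X(\bar z)$. This and (3.2) yield

$$\langle\nu_X,z^{k+1}-\bar z\rangle\le\langle\nu_X,z^{k+1}-p_X^k\rangle=\langle\nu_X-\nu_X^k,\;z^{k+1}-p_X^k\rangle\le2\delta_k\|\nu_X-\nu_X^k\|.$$

Dividing by $\delta_{k+1}$ and taking limits, we get $\langle\nu_A,w\rangle\le0$ and $\langle\nu_B,w\rangle\le0$.

On the other hand, $w\in N_{A\cap B}(\bar z)$ by Lemma 2.2. By (2.3) and smoothness, $w$ is a nonnegative combination of $\nu_A$ and $\nu_B$. Hence $1=\langle w,w\rangle\le0$, a contradiction. ∎

**Remark 4.4.** Only the first paragraph of this proof uses the selection rule. The rest, with Theorem 3.2, also proves the superlinear theorem for the original two-set method [2, Thm. 3.13].

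## 5 A counterexample with three halfspaces

The hypothesis added in Theorem 4.3 cannot be removed, nor can "two" be replaced by "three".

**Proposition 5.1 (Failure of superlinear convergence).** *In $\mathbb R^4$, let $f_i(x):=x_i-x_{i+1}$ and $C_i:=\{x\mid x_i\le x_{i+1}\}$ for $i=1,2,3$. Then $\operatorname{int}C\ne\emptyset$, the boundaries are hyperplanes, and EB1 and EB2 hold globally. From $z^0=(3,-1,-1,-1)$, Algorithms 2 and 3 converge to $0$ with $\|z^{k+1}\|=\frac13\|z^k\|$ for every $k$.*

*Proof.* The point $e:=(0,1,2,3)$ is interior to $C$. If $x\notin C$ and $\varphi:=\max_if_i(x)$, then $x+\varphi e\in C$. Hence

$$\operatorname{dist}(x,C)\le\sqrt{14}\,\varphi=\sqrt{28}\,\max_i\operatorname{dist}(x,C_i),$$

which gives both error bounds.

Outside $C_i$, the projection $P_{C_i}$ averages coordinates $i$ and $i+1$, and the reflection swaps them. The point $z^0$ violates only $C_1$, and $a^0=(1,1,-1,-1)$ violates only $C_2$. So both algorithms select $\ell(0)=1$ and $r(0)=2$. Then $y^0=(1,0,0,-1)$ and

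$$c^0=(\tfrac34,\tfrac14,0,-1),\qquad R_{C_1}c^0=(\tfrac14,\tfrac34,0,-1),\qquad R_{C_2}c^0=(\tfrac34,0,\tfrac14,-1).$$

These points differ by permutations of their first three coordinates. Their affine hull is the plane $x_1+x_2+x_3=1$, $x_4=-1$. Their circumcenter is therefore

$$z^1=(\tfrac13,\tfrac13,\tfrac13,-1)=\tfrac13Sz^0,\qquad\text{where } Sx:=-(x_4,x_3,x_2,x_1).$$

The similarity $\frac13S$ exchanges $C_1$ and $C_3$ and preserves $C_2$. It respects projections and circumcenters. It thus carries each step to the next, again with exactly one violated set at each selection. By induction, $z^k=3^{-k}S^kz^0$, and $S$ preserves norms. ∎

**Remark 5.2.** The example satisfies all hypotheses of [1, Thms. 4.21, 4.23]. The gap in their proof is in the last inequality of the proof of [1, Lem. 4.19], and it recurs in [1, Lem. 4.22]. There $\operatorname{dist}(z^{k+1},C)$ is bounded by a multiple of $\operatorname{dist}(z^{k+1},C_{\ell(k)})$, whereas the error bound gives this for the index $\ell(k+1)$. In the example, $z^{k+1}\in C_{\ell(k)}\setminus C$ for every $k$.

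## 6 Concluding remarks

Global and linear convergence of s-cCRM depend on the circumcenter only through inequality (3.1). Theorems 3.2 and 4.2 therefore hold for any update that is at least as close as $y^k$ to every point of $C_{\ell(k)}\cap C_{r(k)}$. The acceleration comes from (3.2), which removes the first-order violation of the two selected constraints. It gives no such control over a third constraint, so with three active sets the rate can be exactly linear.
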